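\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\diag}{diag}

\title{A Volumetric View on Degenerate Saddles:\\ Global Convergence of Complex and Single-Output\\ Deep Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We use the change of volume along gradient steps to show that randomly initialized gradient methods avoid saddle points at which the Hessian has no negative eigenvalue. We derive a geometric condition, on the sum of the small Hessian eigenvalues, under which a critical point of an analytic loss is either a Morse--Bott minimum or is avoided almost surely. The condition holds for every holomorphic least-squares model with randomly perturbed labels. We apply it to the conjecture that deep linear networks reach a global minimum from almost every initialization. We prove this statement for all complex networks and for all real networks with a single output, at any depth and any hidden widths, for gradient flow and for gradient descent. For real networks whose widths all exceed one, we only exclude convergence to the zero map.
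\end{abstract}

\section{Introduction}

Gradient methods with random initialization are the standard way to fit nonconvex models. A common explanation of their success is that they almost surely avoid \emph{strict} saddles, that is, critical points where the Hessian has a negative eigenvalue \citep{Lee16,Panageas17}. This explanation is incomplete for models that multiply three or more blocks of parameters. Such models have \emph{degenerate} saddles, where the Hessian is positive semidefinite, and a degenerate saddle can attract an open set.

The difficulty is already present in deep linear networks. Their local minima are global, but degenerate saddles appear as soon as there are two hidden layers \citep{Kawaguchi16,Achour24}. \citet{Chitour23} conjectured that, for almost every data set and almost every initialization, gradient flow nevertheless converges to a global minimum. They called this the \emph{overfitting conjecture} and proved it for one hidden layer. For deeper networks, the strongest general results that we know give a limit which is optimal among matrices of \emph{some} rank, possibly zero \citep{Bah22,Nguegnang24}.

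The aim of this paper is to approach this question with an idea that \citet{Milios20} used to compare bootstrap ensembles with Bayesian posteriors. They regard a gradient step as a change of variables acting on a distribution of particles, so that its effect on volume is read from the trace of the Hessian. They also observe that, when the model has zero Hessian trace with respect to its parameters, the residual drops out of this quantity. At a degenerate saddle, the residual term is what pulls particles in. If it does not contract volume, then it should not be able to collect a set of positive measure.

We turn this observation into a criterion for saddle avoidance (Theorem~\ref{th:trace}). We then show that perturbing the labels, as in the parametric bootstrap, enforces the criterion for every holomorphic model (Theorem~\ref{th:holo}). Finally, we prove the overfitting conjecture for real networks with a layer of width one, and its complex version in full (Theorem~\ref{th:linear}). Table~\ref{tab} compares these results with earlier ones. The real case in which every width is at least two is \emph{not} settled here.

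\begin{table}[t]
\caption{Limits of gradient methods on linear networks with square loss, from almost every initialization. No entry restricts the scale or the balancedness of the initialization.}
\label{tab}
\centering\small
\begin{tabular}{lllll}
\toprule
 & Weights & Depth & Widths & Limit\\
\midrule
\citep{Chitour23,Bah22,Nguegnang24} & real & two & see references & global minimum\\
\citep{Bah22,Nguegnang24} & real & any & any & optimal for some rank, possibly $0$\\
\midrule
Theorem~\ref{th:linear}(a) & complex & any & any & global minimum, geometric rate\\
Theorem~\ref{th:linear}(b) & real & any & some width is $1$ & global minimum\\
Theorem~\ref{th:linear}(c) & real & any & any & rank at least $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

Global convergence of deep linear networks is known under conditions on the initial point. These include approximate balancedness together with a small initial loss \citep{Arora19}, scaled Gaussian initialization at large width \citep{DuHu19}, and sufficient imbalance \citep{Min23}. The closest result for networks with a layer of width one is that of \citet{Eftekhari20}. It concerns balanced initial points, which form a null set. \citet{Luo25} study random initialization for four-layer matrix factorization, with a balancing regularizer and conditions on the target. Several of these works bound the training time, whereas our results are asymptotic.

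For general losses, \citet{Anandkumar16} escape higher-order saddles by using third derivatives. We leave the algorithm unchanged. One step of our proof adapts the observation of \citet{Jin17} that the points which remain for a long time near a strict saddle form a thin set.

The Hessian trace as a rate of change of entropy appears in \citep{Duvenaud16}, as well as in \citep{Milios20}. Volume arguments are used for almost-everywhere stability by \citet{Rantzer01}, and against the stability of mixed equilibria by \citet{Flokas20}. Those arguments need a divergence that vanishes or has a favorable sign. In our setting the dynamics do contract volume, and the main task is to show that the contraction in the relevant directions is almost surely finite.

\section{Ensembles of gradient trajectories}

Let $L:\R^m\to\R$ be real-analytic, with Hessian $H(\theta)$ and eigenvalues $\lambda_1(\theta)\le\dots\le\lambda_m(\theta)$. A particle follows either the gradient flow $\dot\theta=-\nabla L(\theta)$ or gradient descent with a constant step $\eta>0$. In both cases we write
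\[
\theta_{t+1}=g(\theta_t),
\]
where $g(\theta)=\theta-\eta\nabla L(\theta)$ for gradient descent, and $g$ is the time-one map for the flow. We always assume that $\det(I-\eta H)$ is not identically zero in the case of gradient descent. This excludes at most $m$ step sizes.

A critical point $\theta_*$ is \emph{avoided} if it is the center of a closed ball $B$ for which
\[
T_B=\{\theta_0:\ \theta_t\in B\text{ for all integers }t\ge0\}
\]
has Lebesgue measure zero. Almost no particle converges to an avoided point, even when there are uncountably many such points (Lemma~\ref{lem:global}). A critical point is a \emph{Morse--Bott minimum} if $H(\theta_*)\succeq0$ and the nearby critical points form a manifold of dimension $\dim\ker H(\theta_*)$. Such a point is a local minimum (Lemma~\ref{lem:reduction}).

\paragraph{Perturbed regression models}
Let $F:\R^m\to\R^n$ be an analytic map that collects the predictions of a model, and let $J$ be its Jacobian. For labels $y$ we consider
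\begin{equation}\label{eq:ls}
L(\theta)=\tfrac12\nm{F(\theta)-y}^2,\qquad
H[v,v]=\nm{Jv}^2+\langle F-y,\,D^2F[v,v]\rangle .
\end{equation}
Complex spaces are treated as real spaces, with the real part of the Hermitian product as inner product. The model is \emph{harmonic} if every component of $F$ has zero Laplacian. Examples are holomorphic models and models that are affine in each parameter separately. For a harmonic model,
\begin{equation}\label{eq:harmonic}
\tr H=\nm{J}_F^2 .
\end{equation}
A statement for almost every $y$ and almost every $\theta_0$ holds with probability one when the labels receive Gaussian noise of any positive variance and $\theta_0$ is drawn independently from any density. Unlike \citep{Milios20}, we add no prior term to the loss.

\paragraph{Example -- Attracting saddles}
For the real model $F(\theta)=\theta^3$ and any $y<0$, the flow from every $\theta_0>0$ converges to $0$, which is not a local minimum. For the holomorphic model $F(z)=(z,\,1-z^2/2+z^3)$ and the particular label $y=0$,
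\[
L=\tfrac12+(\operatorname{Im}z)^2+\operatorname{Re}z^3+O(|z|^4).
\]
The origin is a saddle-node of the flow and again attracts an open set. Thus neither perturbed labels nor harmonicity is sufficient alone.

\paragraph{Example -- Deep linear networks}
Let $\K\in\{\R,\C\}$, $N\ge2$, and $\theta=(W_1,\dots,W_N)$ with $W_j\in\K^{d_j\times d_{j-1}}$. For inputs $X$ of full row rank $d_0$ and labels $Y$, let
\begin{equation}\label{eq:dln}
L(\theta)=\tfrac12\nm{WX-Y}_F^2,\qquad W=W_N\cdots W_1 .
\end{equation}
This model is harmonic. The flow conserves the matrices $D_j=W_{j+1}^*W_{j+1}-W_jW_j^*$. One might hope that generic values of these matrices are incompatible with degenerate saddles. This fails even for scalar inputs and outputs (Appendix~\ref{app:example}), so a dynamical argument is needed.

\section{Analysis of volume contraction}

We first describe the simplest form of the argument. We then give the general condition and verify it for specific models. Throughout, $c$ and $C$ are positive constants that may change from line to line.

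\subsection{Flows with integrable trace}

By Liouville's formula, the flow $\varphi_t$ satisfies
\[
\log\det D\varphi_t(\theta_0)=-\int_0^t\tr H(\varphi_s(\theta_0))\,ds .
\]
If the integral is bounded above, uniformly in $t$, on a set of initial points of positive measure, then the images of this set keep a positive volume. They cannot converge uniformly to a compact null set.

There are two obstacles. First, directions of positive curvature contract exponentially, so they must be left out of the trace. Second, the remaining trace need not be integrable, since a trajectory may spend a long time near strict saddles that accumulate at its limit. Gradient descent also adds a contraction of order $\eta^2\tr H^2$ at every step.

\subsection{Effect of the small Hessian eigenvalues}

The following theorem deals with both obstacles.

\begin{theorem}\label{th:trace}
Let $\theta_*$ be a critical point of $L$ with $H(\theta_*)\succeq0$, and let $k=\dim\ker H(\theta_*)$. For gradient descent, assume that $\eta\lambda_m(\theta_*)<2$. Suppose that, for all $\theta$ near $\theta_*$,
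\begin{equation}\label{eq:trace}
\sum_{i\le k}\lambda_i(\theta)\ \le\ C\Big(\nm{\nabla L(\theta)}+\sum_{i\le k}\lambda_i(\theta)^2\Big).
\end{equation}
Then $\theta_*$ is either a Morse--Bott minimum or avoided.
\end{theorem}

The proof is in Appendix~\ref{app:trace}, and it proceeds as follows. Let $S_t$ be the logarithmic loss of $k$-dimensional volume up to time $t$, and let $\nu=\max(0,-\lambda_1)$. Under \eqref{eq:trace}, $S_t$ is controlled by $\sum_{s<t}\nu(\theta_s)^2$. Where $\nu\approx h$, all particles outside a set of volume $O(e^{-cM})$ travel a path of length of order $h$ within $M/h$ steps. A particle that has been compressed by a factor $e^{S_t}$ therefore needs only $M=O(S_t+\log t)$. This bounds the growth of $S_t$ by $S_t+\log t$ times the length traveled. The remaining length decays polynomially, and a Gr\"onwall argument shows that $S_t$ is bounded above almost surely.

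\subsection{Harmonic models with perturbed labels}

By \eqref{eq:harmonic}, verifying \eqref{eq:trace} requires a bound on the Jacobian in terms of the Hessian. Perturbed labels provide such a bound for every analytic model.

\begin{lemma}\label{lem:labels}
Let $F$ be real-analytic. For almost every $y$ and every compact $K\subset\R^m$, there is a constant $C$ such that
\[
\nm{J(\theta)v}\le C\big(\nm{H(\theta)v}+\nm{\nabla L(\theta)}\big)\qquad\text{for all }\theta\in K\text{ and }\nm v=1 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:labels}. Combining the lemma with Theorem~\ref{th:trace} gives the next result.

\begin{theorem}\label{th:holo}
Consider the loss \eqref{eq:ls}. For almost every $y$, and for the flow or gradient descent with any fixed step, almost every $\theta_0$ has the following property. Suppose that its trajectory converges to a point $\theta_*$ and, for gradient descent, that $\eta\lambda_m(\theta_*)\ne2$.
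\begin{itemize}
\item[(a)] If $F$ is a holomorphic map between complex vector spaces, then $\theta_*$ is a Morse--Bott minimum and the convergence is geometric.
\item[(b)] If $F$ is harmonic and nonconstant, then $J(\theta_*)\neq0$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $y$ as in Lemma~\ref{lem:labels}. By Lemma~\ref{lem:global}, we may assume that the critical point $\theta_*$ is not avoided. By Lemma~\ref{lem:unstable}, $H(\theta_*)\succeq0$ and, for gradient descent, $\eta\lambda_m(\theta_*)<2$.

(a) The map $J$ is complex-linear and $D^2F$ is complex-bilinear. Hence the residual term in \eqref{eq:ls} cancels on every complex line:
\[
H[v,v]+H[\mathrm iv,\mathrm iv]=2\nm{Jv}^2 .
\]
Let $v_1,\dots,v_k$ be orthonormal eigenvectors of $H(\theta)$ for $\lambda_1,\dots,\lambda_k$. The vectors $\mathrm iv_j$ are also orthonormal, so $\sum_{j\le k}\lambda_j\le\sum_{j\le k}H[\mathrm iv_j,\mathrm iv_j]$ by Ky Fan's minimum principle. Therefore
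\[
\sum_{j\le k}\lambda_j\le\sum_{j\le k}\nm{Jv_j}^2\le C\sum_{j\le k}\big(\lambda_j^2+\nm{\nabla L}^2\big)
\]
near $\theta_*$, which implies \eqref{eq:trace}. Theorem~\ref{th:trace} shows that $\theta_*$ is a Morse--Bott minimum, and Lemma~\ref{lem:reduction} gives the rate.

(b) Suppose that $J(\theta_*)=0$. Then \eqref{eq:harmonic} and $H(\theta_*)\succeq0$ give $H(\theta_*)=0$, so $k=m$. Equation~\eqref{eq:harmonic} and Lemma~\ref{lem:labels} give \eqref{eq:trace}. Thus $\theta_*$ is a Morse--Bott minimum with $k=m$, and $L$ is constant. By \eqref{eq:harmonic}, $F$ is constant too, a contradiction.
\end{proof}

Part (a) makes no assumption on the landscape. It covers complex CP, Tucker and tensor-network models with any pattern of missing entries, and complex-valued networks with polynomial or other entire activations. Bounded trajectories of the flow always converge, so almost every trajectory of the flow is either unbounded or converges exponentially fast to a local minimum.

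\subsection{Deep linear networks}

For the loss \eqref{eq:dln}, the flow always converges. For each bounded set of initial points, gradient descent also converges for all sufficiently small $\eta$ (Lemma~\ref{lem:bounded}). The next theorem applies to the flow, and to gradient descent from such a set with any such step.

\begin{theorem}\label{th:linear}
Fix any depth $N\ge2$, any widths $d_0,\dots,d_N$, and any $X$ of full row rank.
\begin{itemize}
\item[(a)] Let $\K=\C$. For almost every $Y$, almost every initialization converges to a global minimum, at a geometric rate.
\item[(b)] Let $\K=\R$. Suppose that $d_N=1$ and $Y$ is arbitrary, or that $\min_jd_j=1$ and $YX^\top$ has full rank. Then almost every initialization converges to a global minimum.
\item[(c)] Let $\K=\R$ and let $YX^\top$ have full rank. Then almost every initialization converges to a point with $W\ne0$.
\end{itemize}
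\end{theorem}

\begin{proof}
We use three facts from Appendix~\ref{app:linear}. All local minima are global, and a critical point with $\rank W=\min_jd_j$ is a global minimum or a strict saddle (Lemma~\ref{lem:landscape}). Under the assumptions of (c), every critical point with $W=0$ is avoided (Lemma~\ref{lem:zero}).

Part (a) follows from the first fact and Theorem~\ref{th:holo}(a), since $\theta\mapsto WX$ is holomorphic and $\eta\lambda_m<1$ at the limit by Lemma~\ref{lem:bounded}. Part (c) follows from the third fact and Lemma~\ref{lem:global}.

In (b), a critical point with $W\neq0$ has rank $1=\min_jd_j$, so it is a global minimum or is avoided. If $YX^\top$ has full rank, (c) excludes limits with $W=0$. The only remaining case is $d_N=1$ and $YX^\top=0$, and then $W=0$ is optimal.
\end{proof}

\paragraph{Remarks on real and complex weights}
For matrix factorization, where $X=I$, part (a) also holds for almost every \emph{real} target $Y$. Indeed, the exceptional set is null and invariant under $Y\mapsto UYV$ for unitary $U$ and $V$. It therefore corresponds to a null set of singular values, and the singular values of a real Gaussian matrix have a density. Complex weights thus suffice for almost sure global convergence on a generic real target, at any depth.

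For real weights and a saddle of positive rank, $\ker H(\theta_*)$ need not be a product of subspaces of the individual layers. Identity~\eqref{eq:harmonic} then does not control the partial trace in \eqref{eq:trace}. This is where our proof stops. Complex weights do not have this problem, because their cancellation takes place on every complex line.

\section{Conclusions}

The vanishing Hessian trace of a model, which \citet{Milios20} used to study bootstrap ensembles, also restricts where gradient methods can converge. We derived a trace condition that excludes degenerate saddles of any order, and we showed that it holds for all holomorphic models with perturbed labels. This gives almost sure global convergence for complex deep linear networks and for real ones with a single output. Real networks whose widths all exceed one, and bounds on the time spent near saddles, are left open.

\appendix

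\section{Preliminary results}

We use the following standard facts. The zero set of a nonzero analytic function on a connected open set is null. If $L$ is analytic near $\theta_*$, then for some $\gamma\in(0,1/2]$,
\begin{equation}\label{eq:loj}
|L(\theta)-L(\theta_*)|^{1-\gamma}\le C\nm{\nabla L(\theta)}\quad\text{near }\theta_* .
\end{equation}
Consequently, bounded trajectories of the flow converge to critical points \citep{Loj84}. So do bounded gradient descent sequences with $L(\theta_{t+1})\le L(\theta_t)-c\nm{\nabla L(\theta_t)}^2$ \citep{Absil05}.

Set $a(\lambda)=1-\eta\lambda$ for gradient descent. For the flow, set $\eta=1$ and $a(\lambda)=e^{-\lambda}$. Let $A(\theta)=a(H(\theta))$, which is a symmetric matrix. Near a critical point,
\begin{equation}\label{eq:step}
\nm{g(\theta)-\theta}\le C\nm{\nabla L(\theta)},\qquad
\nm{Dg(\theta)-A(\theta)}\le C\nm{\nabla L(\theta)} .
\end{equation}
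For the flow, and for gradient descent with $\eta\lambda_m(\theta_*)<2$, we also have
\begin{equation}\label{eq:decrease}
L(g(\theta))\le L(\theta)-c\nm{\nabla L(\theta)}^2 .
\end{equation}
For gradient descent these statements follow from the definition and Taylor's formula. Along the flow, $\frac{d}{ds}\nabla L=-H\nabla L$, so $\nm{\nabla L}$ changes by a bounded factor in unit time. This gives \eqref{eq:decrease} and the first bound in \eqref{eq:step}. The second bound follows from the variational equation, because $H$ changes by $O(\nm{\nabla L(\theta)})$ in unit time.

\begin{lemma}\label{lem:cone}
Let $A$ be symmetric, $\rho>\delta>0$ and $0<\kappa\le1$. Let $P$ be an orthogonal projection that commutes with $A$, and write $P^\perp=I-P$. Suppose that $\nm{Av}\ge(\rho+\delta)\nm v$ on the range of $P$ and $\nm{Av}\le(\rho-\delta)\nm v$ on its kernel. If $\nm{P^\perp v}\le\kappa\nm{Pv}$ and $\nm{v'-Av}\le\kappa\delta\nm v/2$, then
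\[
\nm{Pv'}\ge\rho\nm{Pv}\qquad\text{and}\qquad\nm{P^\perp v'}\le\kappa\nm{Pv'} .
\]
\end{lemma}
\begin{proof}
Since $\nm v\le2\nm{Pv}$, we have $\nm{v'-Av}\le\kappa\delta\nm{Pv}$. Hence $\nm{Pv'}\ge\rho\nm{Pv}$ and $\nm{P^\perp v'}\le\kappa\rho\nm{Pv}$.
\end{proof}

If $\nm{Dg-A}\le\kappa\delta/2$ on a convex set, the lemma applies to tangent vectors there. It also applies to $v=\theta-\theta'$ and $v'=g(\theta)-g(\theta')$ for any two points of the set. The next two lemmas are the known strict saddle argument \citep{Lee16,Panageas17}.

\begin{lemma}\label{lem:unstable}
A critical point is avoided if $\lambda_1(\theta_*)<0$ or, for gradient descent, if $\eta\lambda_m(\theta_*)>2$.
\end{lemma}
\begin{proof}
Let $P\ne0$ project onto the eigenvectors of $A(\theta_*)$ whose eigenvalues have modulus greater than one. Lemma~\ref{lem:cone} applies on a small ball $B$, with $\kappa=1$ and some $\rho>1$. Two distinct points of $T_B$ cannot differ by a vector in the range of $P$, since their orbits would separate without bound. By Fubini's theorem, $T_B$ is null.
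\end{proof}

\begin{lemma}\label{lem:global}
The set of initial points whose trajectory converges to an avoided point is null.
\end{lemma}
\begin{proof}
The avoided points are covered by the interiors of countably many balls $B_i$ with $T_{B_i}$ null. The set in question lies in $\bigcup_{i,t}g^{-t}(T_{B_i})$. The map $g$ is a local diffeomorphism outside a null set, so preimages of null sets are null.
\end{proof}

\section{Proof of Theorem \ref{th:trace}}\label{app:trace}

In this appendix, $H(\theta_*)\succeq0$ and \eqref{eq:decrease} holds. Let $E=\ker H(\theta_*)$, and let $P$ be the orthogonal projection onto $E$. We write $\Leb$ for $k$-dimensional Lebesgue measure. Let $B$ be a sufficiently small closed ball around $\theta_*$, and let $Z$ be the compact set of critical points in $B$. Along a trajectory, put
\[
u_t=\nm{\nabla L(\theta_t)},\qquad \nu_t=\max(0,-\lambda_1(\theta_t)),\qquad \Lambda_t=\sum_{s<t}\nu_s^2 .
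\]

\subsection{Length of trajectories and the critical set}

\begin{lemma}\label{lem:length}
Uniformly over $\theta_0\in T_B$, we have $\sum_{s\ge t}u_s\le C(1+t)^{-\gamma}$. In particular, $\sum_{s\ge1}u_s\log s<\infty$, and $\theta_t$ lies within $C(1+t)^{-\gamma}$ of $Z$.
\end{lemma}
\begin{proof}
By \eqref{eq:decrease}, $e_t=L(\theta_t)-L(\theta_*)$ is nonincreasing and $u_t\to0$. By \eqref{eq:loj}, $e_t\downarrow0$. We may assume $e_t\le1$, and then $e_{t+1}\le e_t-ce_t^2$, which gives $e_t\le C/(1+t)$. If $e_t>0$, concavity gives
\[
e_t^\gamma-e_{t+1}^\gamma\ge\gamma e_t^{\gamma-1}(e_t-e_{t+1})\ge cu_t .
\]
If $e_t=0$, then $u_t=0$. Summation proves the first claim. The second follows by summing over dyadic ranges of $s$, and the third follows from \eqref{eq:step}.
\end{proof}

\begin{lemma}\label{lem:reduction}
If $\theta_*$ is not a Morse--Bott minimum, then $k\ge1$ and $\Leb(PZ)=0$. If it is one, then it is a local minimum, and every trajectory that converges to it does so geometrically.
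\end{lemma}
\begin{proof}
By the implicit function theorem, the solutions of $P^\perp\nabla L=0$ near $\theta_*$ form an analytic graph $\{x+\psi(x)\}$ over a ball in $E$. The critical points of $L$ are the points of this graph that lie over critical points of $\widetilde L(x)=L(x+\psi(x))$. Thus $\theta_*$ is a Morse--Bott minimum exactly when $\widetilde L$ is constant. If $\widetilde L$ is not constant, then $k\ge1$ and its critical set is null.

Suppose that $\widetilde L$ is constant. Near $\theta_*$, the loss is strongly convex along $E^\perp$, and its minimizers in these directions lie on the graph. Hence $0\le L-L(\theta_*)\le C\nm{\nabla L}^2$. By \eqref{eq:decrease}, eventually $e_{t+1}\le(1-c)e_t$ and $u_t^2\le Ce_t$. The rate now follows from \eqref{eq:step}.
\end{proof}

From now on, assume that \eqref{eq:trace} holds and that $\theta_*$ is not a Morse--Bott minimum. We must show that $T_B$ is null.

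\subsection{Volume along the flat directions}

Let $\Pi(\theta)$ be the spectral projection of $H(\theta)$ for $\lambda_1,\dots,\lambda_k$. These eigenvalues are separated from the others on $B$, so $\Pi$ is Lipschitz there. By shrinking $B$, we may assume that $\nm{\Pi-P}\le1/10$ and that $|\lambda_i|\le\min(1,1/(2\eta))$ for $i\le k$.

The matrix $A(\theta_*)$ is the identity on $E$ and has norm less than one on $E^\perp$. For small $B$, Lemma~\ref{lem:cone} therefore shows that the cone
\[
\mathcal C=\{v:\nm{P^\perp v}\le\nm{Pv}/10\}
\]
is preserved along orbits in $B$, for tangent vectors and for differences of points. Nonzero vectors of $\mathcal C$ stay nonzero.

Fix an affine subspace $\Sigma$ parallel to $E$, and let $T=T_B\cap\Sigma$, a compact set. By Fubini's theorem, it suffices to prove that $\Leb(T)=0$. Define $\Psi_t=P\circ g^t$ on a neighborhood of $T$ in $\Sigma$. By the cone property, $\Psi_t$ is injective on $T$ and has an invertible derivative there. With $S_t=-\log|\det D\Psi_t|$, the change of variables formula gives
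\begin{equation}\label{eq:cov}
\Leb(G)\le e^{j}\Leb(\Psi_tG)\qquad\text{for every measurable }G\subset T\cap\{S_t\le j\}.
\end{equation}

\begin{lemma}\label{lem:jac}
On $T$, we have $S_t\le C(1+\Lambda_t)$ for all $t$.
\end{lemma}
\begin{proof}
Let $M_t$ be the restriction of $Dg^t(\theta_0)$ to $E$, and let $Q_t=\Pi(\theta_t)M_t$. Write $\vol Q=\det(Q^\top Q)^{1/2}$. The range of $M_t$ lies in $\mathcal C$, so $\nm{M_tv}$, $\nm{PM_tv}$ and $\nm{Q_tv}$ are within a factor two of each other. Hence $|S_t+\log\vol Q_t|\le C$.

The matrices $\Pi(\theta_t)$ and $A(\theta_t)$ commute, and $a(\lambda_i)\ge1/2$ for $i\le k$. By \eqref{eq:step} and the Lipschitz property of $\Pi$,
\[
\nm{Q_{t+1}v-A(\theta_t)Q_tv}\le Cu_t\nm{M_tv}\le Cu_t\nm{A(\theta_t)Q_tv}.
\]
For small $B$ we have $Cu_t\le1/2$, and it follows that
\[
\vol Q_{t+1}\ge(1-Cu_t)^k\Big(\prod_{i\le k}a(\lambda_i(\theta_t))\Big)\vol Q_t .
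\]
Put $\mu_t=\max_{i\le k}|\lambda_i(\theta_t)|$. Since $-\log a(\lambda)\le\eta\lambda+\eta^2\lambda^2$ for $|\eta\lambda|\le1/2$, condition \eqref{eq:trace} gives
\[
\log\vol Q_t-\log\vol Q_{t+1}\le C(u_t+\mu_t^2).
\]
Moreover, $\lambda_k\le\sum_{i\le k}\lambda_i+(k-1)\nu_t$ at $\theta_t$, so $\mu_t\le k\nu_t+C(u_t+\mu_t^2)$. For small $B$ the last term can be absorbed, which gives $\mu_t\le C(\nu_t+u_t)$. We conclude by summing over $t$ and using Lemma~\ref{lem:length}.
\end{proof}

\subsection{Particles that linger}

For $\varepsilon,h\in(0,1]$ and $M>0$, define the compact set
\[
G(t,h,M)=\Big\{\theta_0\in T:\ \nu_t\ge h,\ \ \sum_{t\le s<t+M/h}u_s\le\varepsilon h\Big\}.
\]

\begin{lemma}\label{lem:linger}
There are $\varepsilon$ and $C$, independent of $t$, $h$ and $M$, such that
\[
\Leb\big(\Psi_tG(t,h,M)\big)\le Ce^{-\eta M/4}.
\]
\end{lemma}
\begin{proof}
Write $G=G(t,h,M)$ and $\ell=\lceil M/h\rceil$. We may assume that $G$ is nonempty, so $\eta h\le1/2$. Partition $E$ into cubes of diameter $\varepsilon h$. Consider one cube that meets $\Psi_tG$, and the particles of $G$ that $\Psi_t$ maps into it. Let $z$ be the position of one of them at time $t$.

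By the cone property, all these particles are within $2\varepsilon h$ of $z$ at time $t$. By \eqref{eq:step}, they remain within $C\varepsilon h$ of $z$ up to time $t+\ell$. Also $\nm{\nabla L(z)}\le\varepsilon h$. Hence, on the part of $B$ within that distance of $z$,
\[
\nm{Dg-A(z)}\le C_1\varepsilon h,
\]
where $C_1$ does not depend on $\varepsilon$.

Let $e$ be a unit eigenvector for $\lambda_1(z)\le-h$. Its eigenvalue for $A(z)$ is at least $1+\eta h$. The interval $(1+\eta h/2,\,1+\eta h)$ contains at most $m-1$ moduli of eigenvalues of $A(z)$. It therefore contains an interval $(\rho-\delta,\rho+\delta)$ free of them, with $\delta=\eta h/(4m)$. Let $P_z$ project onto the eigenvectors whose eigenvalues have modulus at least $\rho+\delta$, so that $P_ze=e$. Fix $\varepsilon\le\eta/(8mC_1)$. Then Lemma~\ref{lem:cone} applies to $A(z)$ and $P_z$ with $\kappa=1$.

Take two of the particles whose difference $v$ at time $t$ satisfies $Pv=\beta Pe$ for some real $\beta$. Since $v\in\mathcal C$ and $\nm{e-Pe}\le1/10$, we have $\nm{v-\beta e}\le|\beta|/5$. Thus $\nm{P_zv}\ge4|\beta|/5\ge\nm{P_z^\perp v}$. Applying Lemma~\ref{lem:cone} $\ell$ times gives
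\[
\tfrac45|\beta|\rho^\ell\le C\varepsilon h,\qquad\text{where}\quad\rho^\ell\ge(1+\eta h/2)^{M/h}\ge e^{\eta M/4}.
\]
Within the cube, each line parallel to $Pe$ therefore meets $\Psi_tG$ in a set of diameter at most $C\varepsilon he^{-\eta M/4}$. By Fubini's theorem, $\Psi_tG$ occupies a fraction at most $Ce^{-\eta M/4}$ of the cube. The cubes that meet $PB$ have bounded total volume, which proves the lemma.
\end{proof}

\subsection{The total contraction is finite}

\begin{lemma}\label{lem:finite}
For almost every $\theta_0\in T$, we have $\sup_t\Lambda_t<\infty$.
\end{lemma}
\begin{proof}
Consider integers $t\ge2$ and $j\ge0$, and powers of two $h\in[1/(2t),1]$. By \eqref{eq:cov} and Lemma~\ref{lem:linger},
\[
\Leb\Big(G\big(t,h,\tfrac4\eta(2j+3\log t)\big)\cap\{S_t\le j\}\Big)\le Ce^{-j}t^{-3}.
\]
These bounds are summable over $(t,j,h)$. By the Borel--Cantelli lemma, almost every $\theta_0\in T$ lies in only finitely many of the sets. Fix such a point and take $j=\lceil\max(S_t,0)\rceil$. The set $G(t,h,M)$ decreases in $M$, so Lemma~\ref{lem:jac} shows that, for all large $t$ and all the above $h$,
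\begin{equation}\label{eq:nolinger}
\theta_0\notin G(t,h,\bar M_t),\qquad \bar M_t=C(\Lambda_t+\log t)\ge1 .
\end{equation}

We divide the large times into consecutive blocks $[t,t')$. If $\nu_t<1/t$, take $t'=t+1$, so that $\Lambda_{t'}-\Lambda_t\le t^{-2}$.

Otherwise, choose the power of two with $h\le\nu_t<2h$. Let $t'$ be the first time at which $\sum_{t\le s<t'}u_s>\varepsilon h$. By \eqref{eq:nolinger}, this time exists and $t'-t\le\lceil\bar M_t/h\rceil\le2\bar M_t/h$. For $t\le s<t'$ we have $\nm{\theta_s-\theta_t}\le C\varepsilon h$, and hence $\nu_s\le Ch$. Therefore
\[
\Lambda_{t'}-\Lambda_t\le C\bar M_th\le\frac C\varepsilon(\Lambda_t+\log t)\sum_{t\le s<t'}u_s .
\]
With $\varepsilon$ absorbed into the constant, both kinds of block satisfy
\[
\Lambda_{t'}\le\Big(1+C\sum_{t\le s<t'}u_s\Big)\Lambda_t+C\sum_{t\le s<t'}u_s\log s+t^{-2}.
\]
By Lemma~\ref{lem:length}, the multiplicative factors have a finite product over all blocks, and the additive terms have a finite sum. So the nondecreasing sequence $\Lambda_t$ is bounded.
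\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:trace}]
By Lemmas~\ref{lem:jac} and~\ref{lem:finite}, the sets $T_j=\{\theta_0\in T:\sup_tS_t\le j\}$ cover $T$ up to a null set. By Lemma~\ref{lem:length}, $\Psi_tT$ lies within $C(1+t)^{-\gamma}$ of the compact set $PZ$, which is null by Lemma~\ref{lem:reduction}. Hence \eqref{eq:cov} gives
\[
\Leb(T_j)\le e^j\Leb(\Psi_tT)\longrightarrow0\qquad(t\to\infty).
\]
Thus $\Leb(T)=0$ for every slice $\Sigma$, and $\theta_*$ is avoided.
\end{proof}

\section{Proof of Lemma \ref{lem:labels}}\label{app:labels}

We work with globally subanalytic sets and maps, which we call definable. This class contains polynomials and the restrictions of analytic functions to closed balls, and it is closed under first-order definitions. A definable set of positive measure has interior, definable families of nonempty sets have definable selections, and definable maps are analytic on the cells of a finite cell decomposition \citep{DriesMiller96}.

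We also use Puiseux's theorem with parameters \citep{Pawlucki84}. If $U$ is an open ball and $\theta:U\times(0,t_0)\to\R^m$ is bounded, analytic and definable, then there are an integer $q\ge1$ and an open ball $U'\subset U$ such that $(y,s)\mapsto\theta(y,s^q)$ extends analytically to a neighborhood of $U'\times\{0\}$.

\begin{proof}[Proof of Lemma~\ref{lem:labels}]
It suffices to treat one closed ball $K$, since countably many such balls exhaust $\R^m$. Write $L_y$ and $H_y$ to show the dependence on the labels. The conclusion fails for $y$ exactly when, for every $t>0$, there are $\theta\in K$ and a unit vector $v$ with
\begin{equation}\label{eq:bad}
\nm{H_y(\theta)v}+\nm{\nabla L_y(\theta)}<t\nm{J(\theta)v}.
\end{equation}
The set of such $y$ is definable. Suppose that it has positive measure. Then there are a ball $U$ and definable maps $\theta(y,t)$ and $v(y,t)$ that satisfy \eqref{eq:bad} and are analytic on $U\times(0,t_0)$. After shrinking $U$, we may assume that $\vartheta(y,s)=\theta(y,s^q)$ extends analytically across $s=0$.

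The map $\Gamma(y,s)=\nabla L_y(\vartheta(y,s))$ is analytic. Either it vanishes identically, or $\Gamma=s^p\Gamma_1$ for some integer $p\ge0$ and some analytic $\Gamma_1$ with $\Gamma_1(\cdot,0)\not\equiv0$. In both cases we can fix $y\in U$ such that, for all small $s>0$,
\[
\nm{\partial_y\Gamma}\le C\nm\Gamma\qquad\text{and}\qquad\nm{\partial_y\vartheta}\le C .
\]
Since $\nabla L_y=J^\top(F-y)$, the chain rule gives $\partial_y\Gamma=H_y\,\partial_y\vartheta-J^\top$. Transposing and applying this identity to $v=v(y,s^q)$, we obtain
\[
\nm{Jv}\le C\big(\nm{H_yv}+\nm{\nabla L_y}\big)<Cs^q\nm{Jv}.
\]
This is impossible for small $s$.
\end{proof}

\section{Results for deep linear networks}\label{app:linear}

Write $W_{b:a}=W_b\cdots W_a$, with the empty product equal to the identity. Let $r=\min_{0\le j\le N}d_j$ and $R=(WX-Y)X^*$. The gradient with respect to $W_j$ is
\[
\nabla_jL=W_{N:j+1}^*\,R\,W_{j-1:1}^* .
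\]
Over $\R$, the content of Lemma~\ref{lem:bounded} is known from \citep{Chitour23,Bah22,Nguegnang24}, and that of Lemma~\ref{lem:landscape} from \citep{Baldi89,Kawaguchi16,Laurent18,Trager20}. We include short proofs along the same lines, because we need them over $\C$ as well.

\subsection{Convergence and landscape}

\begin{lemma}\label{lem:bounded}
Every trajectory of the flow converges to a critical point. For every bounded set of initial points there is $\eta_0>0$ such that, for all $\eta<\eta_0$, gradient descent from that set converges to a critical point at which $\eta\nm H<1$.
\end{lemma}
\begin{proof}
The sets $\mathcal K_b=\{L\le b,\ \nm{D_j}\le b\text{ for all }j\}$ are compact. Otherwise, normalizing an unbounded sequence would give a point of norm one with $W=0$ and all $D_j=0$. At such a point, $WW^*=(W_NW_N^*)^N$ and all layers have the same Frobenius norm. All layers would then vanish, a contradiction.

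We have $W_{j+1}^*\nabla_{j+1}L=(\nabla_jL)W_j^*$. Hence the flow conserves $D_j$ and stays in $\mathcal K_b$, while one step of gradient descent changes $D_j$ by at most $\eta^2\nm{\nabla L}^2$. Choose $\eta_0\le1/2$ such that, on $\mathcal K_{2b}$ and for $\eta<\eta_0$, we have $\eta\nm H<1$ and each step decreases $L$ by at least $\eta\nm{\nabla L}^2/2$. By induction, iterates that start in $\mathcal K_b$ satisfy $\sum_t\eta^2\nm{\nabla L(\theta_t)}^2\le2\eta b\le b$ and stay in $\mathcal K_{2b}$. The convergence results quoted after \eqref{eq:loj} complete the proof.
\end{proof}

\begin{lemma}\label{lem:landscape}
A critical point with $\rank W=r$ is a global minimum or a strict saddle. Every local minimum is global.
\end{lemma}
\begin{proof}
Put $\Omega=(XX^*)^{1/2}$, $\widehat W=W\Omega$ and $\widehat Y=YX^*\Omega^{-1}$. Up to a constant, $L=\frac12\nm{\widehat W-\widehat Y}_F^2$. By changing $W_N$ and $W_1$, we can move $\widehat W$ along any curve $e^{sU}\widehat We^{sV}$. At a critical point, $\Delta=\widehat Y-\widehat W$ therefore satisfies $\Delta\widehat W^*=0$ and $\widehat W^*\Delta=0$. The singular value decompositions of $\widehat W$ and $\Delta$ thus combine into one of $\widehat Y$.

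Suppose that $\rank W=r$. Let $\sigma$ be the smallest nonzero singular value of $\widehat W$, and let $\sigma'$ be the largest singular value of $\Delta$. If $\sigma'\le\sigma$, the point is a global minimum by the Eckart--Young theorem. Otherwise, rotate the two singular vectors of $\sigma$ by an angle $s$ towards those of $\sigma'$. The loss changes by $-\sigma(\sigma'-\sigma)\sin^2s$, so the point is a strict saddle.

It remains to consider a local minimum with $\rank W<r$. If $R=0$, it is global by convexity in $W$. Suppose that $R\neq0$. Let $j$ be the least index for which $W_{N:j+1}$ is injective; then $1\le j\le N$. For $1\le i<j$, choose $p_i\ne0$ with $W_{N:i+1}p_i=0$. Since $\rank W_{j:1}=\rank W<r$, for each $i>j$ we can choose $q_i\ne0$ with $q_i^*W_{i-1:1}=0$. Set
\[
\widetilde W_j=W_j,\qquad\widetilde W_i=W_i+p_iq_i^*\quad(i\ne j),
\]
where $q_i$ for $i<j$ and $p_i$ for $i>j$ are free.

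The product is unchanged. Indeed, $W_{N:j}\widetilde W_{j-1:1}=W$ by the choice of the $p_i$. Injectivity then gives $\widetilde W_{j:1}=W_{j:1}$, and the choice of the $q_i$ gives $\widetilde W_{N:1}=W$.

Starting from $R^*\ne0$, multiply on the left by $\widetilde W_1,\dots,\widetilde W_{j-1}$, and then on the right by $\widetilde W_N,\dots,\widetilde W_{j+1}$. At each stage, an arbitrarily small choice of the free vector keeps the product nonzero. We obtain points arbitrarily close to the local minimum, with the same loss and with $\nabla_jL\ne0$. This is a contradiction, since sufficiently close points with the same loss are themselves local minima.
\end{proof}

\subsection{The zero map is avoided}

\begin{lemma}\label{lem:zero}
Let $\K=\R$ and let $YX^\top$ have full rank. Every critical point $\theta_*$ with $W=0$ is avoided.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:unstable}, we may assume $H(\theta_*)\succeq0$. We treat the case $d_N\le d_0$. The other case follows by exchanging the roles of the first and last layers. At $\theta_*$ we have $R=-YX^\top$, so $\nm{R^\top w}\ge c\nm w$ for all $w$, at all points near $\theta_*$. Define $J_jV=W_{N:j+1}VW_{j-1:1}X$, the derivative of the model with respect to layer $j$. Near $\theta_*$, in operator norms,
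\begin{equation}\label{eq:J1}
\nm{J_1}\le C\nm{W_{N:2}}\le C\nm{R^\top W_{N:2}}\le C\nm{\nabla L}.
\end{equation}
For $i\ge2$, the block of the Hessian that couples layers $i$ and $1$ is
\[
H_{i1}[V,V']=\langle W_{N:i+1}^\top R,\ VW_{i-1:2}V'\rangle+\langle J_iV,J_1V'\rangle .
\]
Choose $V$ and $V'$ of rank one and norm one, built from the leading singular vectors of the two fixed matrices in the first term. This term then equals
\[
\nm{W_{N:i+1}^\top R}\,\nm{W_{i-1:2}}\ge c\nm{W_{N:i+1}}\,\nm{W_{i-1:2}}\ge c\nm{J_i}.
\]
Together with \eqref{eq:J1}, this gives
\begin{equation}\label{eq:Ji}
\nm{J_i}\le C\big(\nm{H_{i1}}+\nm{\nabla L}\big).
\end{equation}

At $\theta_*$ we have $J_1=0$, so the diagonal block $H_{11}=J_1^\top J_1$ vanishes. Positive semidefiniteness forces $H_{i1}=0$, and \eqref{eq:Ji} gives $J(\theta_*)=0$. By \eqref{eq:harmonic}, $H(\theta_*)=0$ and $k=m$. Near $\theta_*$, equations \eqref{eq:harmonic}, \eqref{eq:J1} and \eqref{eq:Ji} give
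\[
\tr H\le C\big(\nm H_F^2+\nm{\nabla L}^2\big),
\]
which implies \eqref{eq:trace}. Since $L$ is not constant, $\theta_*$ is not a Morse--Bott minimum. It is avoided by Theorem~\ref{th:trace}.
\end{proof}

\section{Details on the example}\label{app:example}

We show that conservation laws alone do not exclude degenerate saddles for real single-output networks. Take $N=11$, $d_0=d_N=1$, hidden widths two, and $X=Y=1$. Let $W_1=W_{11}^\top=(1,0)^\top$. Let every other odd layer be $\diag(1,0)$, and let every even layer be
\[
U=\begin{pmatrix}0&1\\1&1\end{pmatrix}.
\]
The three disjoint products $W_{3:1}$, $W_{7:5}$ and $W_{11:9}$ vanish. Hence $\nabla L=0$ and $H=0$, although the loss is not minimal. The same is true after replacing each $W_j$ by $e^{\xi_j}W_je^{-\xi_{j-1}}$, for symmetric matrices $\xi_j$ with $\xi_0=\xi_N=0$. The derivative $\dot D$ of the conserved matrices in the direction $\xi$ satisfies
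\[
\sum_j\langle\dot D_j,\xi_j\rangle=-2\sum_j\nm{\xi_jW_j-W_j\xi_{j-1}}_F^2 .
\]
Suppose that the right side is zero. Then $\xi_1=\diag(0,s)$ and $\xi_2=U\xi_1U^{-1}$. The columns of $U$ are not orthogonal, so $\xi_2$ is symmetric only if $s=0$. Repeating this argument along the network gives $\xi=0$. The map $\xi\mapsto(D_1,\dots,D_{N-1})$ is therefore a local diffeomorphism at $0$. An open set of values of the conserved quantities is thus attained at saddles with zero Hessian.

\end{document}
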